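\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Fco}{\mathcal{F}_{co}}
\newcommand{\Fp}{\mathcal{F}_{co}^{+}}
\newcommand{\pmx}{p_{mx}}
\newcommand{\pt}{\tilde p}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eop}{\hfill$\Box$}

\title{Where can the encroaching supplier's optimum lie?\\
A short proof of the co-existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supplier with its own production unit also sells raw material to a rival
manufacturer. It leads the rival in a Stackelberg pricing game with linear
demands, price caps and positive operating costs. Wadhwa and Kavitha showed that
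the supplier's best utility, among policies that keep both units in operation,
is the largest of four explicit quantities. We give a short, self-contained
proof. We take one optimal policy and ask whether either of its prices can be
raised. Three cases show that it is one of at most five explicit points. The
proof uses their assumption that market potentials are large relative to costs.
It does not use their second assumption, and so covers every substitutability
level $\eps\in(0,1]$.
\end{abstract}

\section{Introduction}

A supplier encroaches when it starts selling finished goods in the market of a
firm that it supplies. It then earns one margin on its own sales and another on
the material bought by its rival, and each price it quotes affects both
revenues. The same arrangement arises under partial vertical integration, when a
supplier merges with one of two competing manufacturers.

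Wadhwa and Kavitha \cite{WK25} model this as a Stackelberg game in which each
manufacturer has some loyal customers. Their main result
\cite[Theorem~2]{WK25} gives the supplier's optimal utility under
\emph{co-existence}, that is, when both units operate. The utility is only
piecewise quadratic and need not be concave. Their proof partitions the feasible
region and optimizes over each part. The hardest part is a polygon, treated in
\cite[Theorem~1]{WK25}. It is cut into sections of constant retail price, the
optimizer of each section is tracked as it meets the boundaries, and the study
of the resulting curve is completed in a technical report.

None of these regional optima is needed, because a global optimizer can be
identified directly. Assuming positive operating costs, $0<\eps\le1$ and the
market-potential condition A.1 of \cite{WK25}, we obtain the following.
(i)~Every optimal co-existence policy is one of at most five explicit points,
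which gives the formula of \cite[Theorem~2]{WK25} (Theorem~\ref{thm:main}
below). (ii)~The technical assumption A.2 of \cite{WK25} can be dropped.
(iii)~The result on the polygon is not used in this proof, and it follows in a
few lines from the same lemma (Theorem~\ref{thm:poly} below).

\subsubsection*{Literature Survey}
Supplier encroachment is studied in \cite{AMS}, and \cite{CCH} shows that a
direct channel can be worth opening even if it sells nothing. The present model
grew out of \cite{WWK}, whose Lemma~4 is used in \cite{WK25} for the rival's
best response. We derive that response again below. The extended version
\cite{WK26} of \cite{WK25} also compares co-existence with closing one of the
units. For co-existence it keeps the partition into regimes, and it needs a
variant of A.2 for the polygon. We have not seen the technical report or the
appendices of \cite{WK26}, and rely on the main texts for their description.

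The candidate points are those of \cite{WK25}. So are two observations that we
reuse: raising the retail price helps when the in-house unit sells nothing, and
raising the wholesale price helps when the rival's price is capped. Our
contribution is to apply them at a global optimizer, and to replace the analysis
of sections by Lemma~\ref{lem:key}. The last step of that lemma is the
$2\times2$ case of the Hawkins--Simon criterion \cite{HS}.

\section{Problem statement}

The model is that of \cite{WK25}, with shorter subscripts. A supplier $S$ and
its in-house manufacturer $M_i$ form a coalition $\V$, which announces a retail
price $p\in[0,\pmx]$ and a wholesale price $q\ge0$. The out-house manufacturer
$M_j$ then either stays out and earns zero, or operates at a price
$\pt\in[0,\pt_{mx}]$. It operates when indifferent.

\medskip\noindent\textbf{Market Response:} The demands and the price caps are
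\[
D_i=(d_i-\alpha_ip+\eps\alpha_j\pt)^+,\quad
D_j=(d_j-\alpha_j\pt+\eps\alpha_ip)^+,\quad
\pmx=\frac{d_i+\eps d_j}{\alpha_i},\quad
\pt_{mx}=\frac{d_j+\eps d_i}{\alpha_j}.
\]
Here $d_i,d_j>0$ are market potentials, $\alpha_i,\alpha_j>0$ are price
sensitivities, and $\eps\in(0,1]$ measures substitutability.

\medskip\noindent\textbf{Utilities:} The unit costs are $C_i,C_j,C_S\ge0$ and
the operating costs are $O_i,O_j,O_S>0$. Put $c=C_i+C_S$, $K=O_i+O_S$ and
$s=\sqrt{\alpha_jO_j}$. When both units operate, $M_j$ earns
$(\pt-q-C_j)D_j-O_j$ and the coalition earns
\[
U_\V=(p-c)D_i+(q-C_S)D_j-K .
\]
We assume throughout:
\begin{itemize}
\item[\textbf{A.1}] $d_i\ge\alpha_ic+2\sqrt{\alpha_iK}$ \ and \
$d_j\ge\alpha_j(C_S+C_j)+2\max\{\sqrt{2\alpha_jK},\,s\}$.
\end{itemize}
We do not impose assumption A.2 of \cite{WK25}, which reads
$\eps\alpha_jC_i\le2s$.

\subsection{Preliminary analysis and discussions}

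\noindent\textbf{Best response of $M_j$:} Put $m=d_j+\eps\alpha_ip$. Since
$O_j>0$, the follower never operates with zero demand. We may therefore let it
choose its demand $D=m-\alpha_j\pt>0$, subject to
$\eps(\alpha_ip-d_i)\le D\le m$. Its utility
$D\big((m-D)/\alpha_j-C_j-q\big)-O_j$ is nonnegative exactly when
\[
q\le (m-D)/\alpha_j-C_j-O_j/D .
\]
The right side is strictly concave in $D$ and peaks at $D=s\le m$. Its only
admissible maximizer is thus $\delta(p):=\max\{s,\eps(\alpha_ip-d_i)\}$. Hence
$M_j$ operates if and only if
\begin{equation}\label{eq:theta}
q\le\theta(p):=\frac{m-\delta(p)}{\alpha_j}-C_j-\frac{O_j}{\delta(p)} .
\end{equation}
At $q=\theta(p)$ it sells $\delta(p)$ and earns zero; we say that it operates
\emph{at par}. With $p_{sw}:=(d_i+s/\eps)/\alpha_i$,
\[
\theta(p)=\frac{m-2s}{\alpha_j}-C_j\quad(p\le p_{sw}),\qquad
\theta(p)=\pt_{mx}-C_j-\frac{O_j}{\eps(\alpha_ip-d_i)}\quad(p\ge p_{sw}).
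\]
So $\theta$ is continuous and strictly increasing, and $\theta(0)\ge C_S$ by
A.1. For $q\le\theta(p)$ the follower's utility is a concave quadratic in $D$
with vertex $(m-\alpha_j(C_j+q))/2\in(0,m]$. Therefore $D_j>0$, and the best
response is
\[
\pt^*(p,q)=\min\Big\{\frac{m+\alpha_j(C_j+q)}{2\alpha_j},\ \pt_{mx}\Big\}.
\]

\noindent\textbf{Choices of coalition $\V$:} The co-existence policies form the
compact set
\[
\Fco=\{(p,q):0\le p\le\pmx,\ 0\le q\le\theta(p)\}.
\]
From now on $D_i$, $D_j$ and $U_\V$ are evaluated at $\pt^*$, so they are
continuous functions on $\Fco$. We seek $U^*_{co}:=\max_{\Fco}U_\V$. If the cap
on $\pt$ and the positive parts are ignored, the demands become the affine
functions
\begin{equation}\label{eq:E}
E_i=\big(1-\tfrac{\eps^2}{2}\big)\alpha_i\big(\psi(q)-p\big),\qquad
E_j=\frac{d_j+\eps\alpha_ip-\alpha_j(C_j+q)}{2},
\end{equation}
where
\[
\psi(q):=\frac{2d_i+\eps d_j+\eps\alpha_j(C_j+q)}{(2-\eps^2)\alpha_i}.
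\]
The cap is reached exactly when
$q\ge\phi(p):=(d_j+2\eps d_i-\eps\alpha_ip)/\alpha_j-C_j$. Thus on $\Fco$:
\begin{itemize}
\item[(a)] If $q\le\phi(p)$, then $(D_i,D_j)=(E_i^+,E_j)$.
\item[(b)] If $q\ge\phi(p)$, the demands do not depend on $q$, and
$E_i\ge D_i=\alpha_i(\pmx-p)+\eps^2d_i>0$.
\item[(c)] By (a) and (b), if $p<\psi(q)$ then $D_i>0$, while if $p\ge\psi(q)$
then $q<\phi(p)$ and $(D_i,D_j)=(0,E_j)$.
\end{itemize}

\section{Co-existence}

This section lists the candidate policies, each of which lies in $\Fco$, and
states the results. Write $x=p-c$ and $y=q-C_S$ for the two margins, and let
$U:=xE_i+yE_j-K$ be the unconstrained utility. Its derivatives are
\begin{equation}\label{eq:grad}
\partial_pU=A-\beta x+wy,\qquad \partial_qU=B+wx-\alpha_jy,
\end{equation}
where $\beta=(2-\eps^2)\alpha_i$, $w=\eps(\alpha_i+\alpha_j)/2$,
$A=E_i(c,C_S)$ and $B=E_j(c,C_S)$. By A.1, $A>0$ and $B>0$. The equation
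$\partial_qU=0$ says that
\[
q=h(p):=C_S+\frac{B+w(p-c)}{\alpha_j}.
\]
If the Hessian determinant $\Delta:=\beta\alpha_j-w^2$ is nonzero, $U$ has the
single stationary point
\[
p^*_{co}=c+\frac{\alpha_jA+wB}{\Delta},\qquad q^*_{co}=h(p^*_{co}).
\]
If $\Delta=0$, this point is undefined and we regard it as belonging to no set.

\subsection{Both units operate profitably}

By (a), $U_\V=U$ on the polygon
\[
\Fp=\{(p,q)\in\Fco:\ p\le\psi(q),\ q\le\phi(p)\}.
\]
The first candidate is $(p^*_{co},q^*_{co})$, provided that it lies in $\Fp$.

The policy $p_0=(c+d_i/\alpha_i)/2$, $q_0=C_S$ belongs to $\Fp$. Indeed
$p_0\le d_i/\alpha_i\le\min\{\pmx,\psi(q_0)\}$, and then
$\phi(p_0)\ge d_j/\alpha_j-C_j\ge q_0$ and $\theta(p_0)\ge q_0$. At this policy
$D_i\ge d_i-\alpha_ip_0$, so A.1 gives
\begin{equation}\label{eq:nonneg}
U^*_{co}\ \ge\ \max_{\Fp}U_\V\ \ge\ \frac{(d_i-\alpha_ic)^2}{4\alpha_i}-K\ \ge\ 0 .
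\end{equation}
Consider the lines $\mathbb L_1=\{q=\phi(p)\}$, $\mathbb L_2=\{p=\psi(q)\}$,
$\mathbb L_3=\{q=(m-2s)/\alpha_j-C_j\}$ and $\mathbb L_4=\{p=\pmx\}$.

\begin{theorem}\label{thm:poly}
Assume A.1. (i) If $(p^*_{co},q^*_{co})$ is an interior point of $\Fp$, it
maximizes $U_\V$ on $\Fp$. (ii) Otherwise every maximizer of $U_\V$ on $\Fp$
lies on one of $\mathbb L_1,\dots,\mathbb L_4$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix A. \eop

\subsection{In-house unit operates at a loss}

Suppose that $\psi(0)<\pmx$, and put
$u_{ls}=\min\{\psi^{-1}(\pmx),\theta(\pmx)\}$. By (c), on the segment
$\{\pmx\}\times[0,u_{ls}]$ we have $U_\V=(q-C_S)E_j-K$. This is a strictly
concave quadratic in $q$, with vertex
\[
\tilde q^*=\frac{(1+\eps^2)d_j+\eps d_i-\alpha_jC_j}{2\alpha_j}+\frac{C_S}{2}>0 .
\]
Its only maximizer on the segment is $q^{ls,*}=\min\{\tilde q^*,u_{ls}\}$. The
candidate is $(\pmx,q^{ls,*})$, and we call its utility $U^*_{ls}$.

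\subsection{In-house unit quotes the maximum price}

Put $l_{mx}=\max\{0,\psi^{-1}(\pmx)\}$ and
$r_{mx}=\min\{\theta(\pmx),\phi(\pmx)\}$. When $l_{mx}<r_{mx}$, let $q^{mx}$ be
the point of $[l_{mx},r_{mx}]$ nearest to $h(\pmx)$. The candidate is
$(\pmx,q^{mx})$, and we call its utility $U^*_{mx}$.

\subsection{Out-house unit operates at par}

On the curve $q=\theta(p)$ we have $D_j=\delta(p)$ and
$\pt^*=(m-\delta(p))/\alpha_j$. By \eqref{eq:theta}, wherever $D_i>0$ on this
curve, $U_\V$ equals
\[
g(p):=(p-c)(d_i-\alpha_ip+\eps\alpha_j\pt^*)+\delta(p)(\pt^*-C_j-C_S)-O_j-K .
\]
On $I_1=[0,\min\{p_{sw},\pmx\}]$ we have $\delta=s$. On $I_2=[p_{sw},\pmx]$,
which may be empty, we have $\pt^*=\pt_{mx}$. So $g$ is a polynomial of degree
at most two on each interval. It increases strictly to the left of $v_k$ and
decreases strictly to the right of $v_k$ on $I_k$, where
\[
v_1=\frac c2+\frac{d_i+\eps(d_j-s)+\eps s\alpha_i/\alpha_j}{2(1-\eps^2)\alpha_i},
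\qquad
v_2=\frac c2+\frac{d_i+\eps\alpha_j\pt_{mx}+\eps\alpha_i(\pt_{mx}-C_j-C_S)}{2\alpha_i}.
\]
Both numerators are positive by A.1. For $\eps=1$, $g$ is affine and increasing
on $I_1$, and we set $v_1=+\infty$. Hence the only local maximizer of $g$ on a
nonempty $I_k$ is the point $p^{k,*}$ of $I_k$ nearest to $v_k$. The candidates
are $(p^{k,*},\theta(p^{k,*}))$, and
\begin{equation}\label{eq:par}
U^*_{pr}:=\max_{k:\,I_k\ne\emptyset}U_\V\big(p^{k,*},\theta(p^{k,*})\big).
\end{equation}

We can now state the main result. A term whose indicator vanishes is read as
zero.

\begin{theorem}\label{thm:main}
Assume A.1. Every maximizer of $U_\V$ on $\Fco$ is one of the at most five
candidates above, and
\begin{equation}\label{eq:main}
U^*_{co}=\max\Big\{U(p^*_{co},q^*_{co})\ind{(p^*_{co},q^*_{co})\in\Fp},\ \
U^*_{pr},\ \ U^*_{ls}\ind{\psi(0)<\pmx},\ \ U^*_{mx}\ind{l_{mx}<r_{mx}}\Big\}.
\end{equation}
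\end{theorem}
\noindent\textbf{Proof:} See Appendix A. \eop

\medskip\noindent\textbf{Remarks:} The following points match the statement with
\cite[Theorem~2]{WK25}.
\begin{enumerate}
\item In \cite{WK25}, $U^*_{pr}$ is defined as the maximum of $U_\V$ over the
whole par curve and is then evaluated as in \eqref{eq:par}. That maximum lies
between \eqref{eq:par} and $U^*_{co}$, so \eqref{eq:main} holds with either
meaning. The closed form there prints $p_{sw}>\pmx$ as the condition for $k=2$.
We follow the text before it, which requires $p_{sw}\le\pmx$.
\item The formula for $q^{ls,*}$ in \cite{WK25} also involves $\phi(\pmx)$. It
agrees with ours because $u_{ls}<\phi(\pmx)$ by (c).
\item The display of $\Fco$ in \cite{WK25} omits the cap $p\le\pmx$ of the
model, which we keep. It also excludes zero prices. This changes nothing, since
the proof shows that both prices are positive at every maximizer.
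\item At $\eps=0$ the quantities $p_{sw}$ and $\psi^{-1}$ are undefined. There
$\theta$ is constant and the problem splits into two concave problems in one
variable. The optimum is $(p^*_{co},\min\{q^*_{co},\theta\})$, which is the
stationary point or the first par point.
\end{enumerate}

\section{Comparison Analysis}

The proof of Theorem~\ref{thm:main} also rules out regimes in certain markets.

\begin{cor}\label{cor}
Assume A.1. (i) If $(8-6\eps^2)\alpha_i\alpha_j\le\eps^2(\alpha_i^2+\alpha_j^2)$,
every maximizer of $U_\V$ on $\Fco$ has $p=\pmx$ or $q=\theta(p)$.
(ii) If $\eps d_i\ge(1-\eps^2)d_j-\alpha_j(C_j+C_S)$, then $D_i>0$ at every such
maximizer.
\end{cor}
\noindent\textbf{Proof:} See Appendix A. \eop

\medskip
Part (i) recovers \cite[Lemma~1]{WK25} and includes the case of equality. Part
(ii) sharpens the observation preceding that lemma by the term $\alpha_jC_S$.

\section{Numerical Observations}

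Take $d_i=d_j=12$, $\alpha_i=\alpha_j=1$, $\eps=1/2$, $C_i=3$, $C_j=C_S=1$,
$O_i=O_S=1$ and $O_j=1/4$. Then A.1 holds and A.2 fails. We have $\pmx=18$ and
$p_{sw}=13$, and all five candidates are present.
\begin{center}
\begin{tabular}{l|ccccc}
 & stationary & loss & maximum price & par, $k=1$ & par, $k=2$\\ \hline
$(p,q)$ & $(14,12)$ & $(18,2)$ & $(18,14)$ & $(13,\,16.5)$ & $(16.5,\,152/9)$\\
$(D_i,D_j)$ & $(6,3)$ & $(0,9)$ & $(3,3)$ & $(8,\,0.5)$ & $(4.5,\,2.25)$\\
$U_\V$ & $91$ & $7$ & $79$ & $77.75$ & $90$
\end{tabular}
\end{center}
By Theorem~\ref{thm:main}, $(14,12)$ is the only optimal co-existence policy. It
is only slightly better than holding the rival at par.

\section{Conclusions}

Under A.1 alone, the co-existence theorem follows from asking whether a price
can be raised at an optimal policy. The polygon $\Fp$ never has to be optimized
over, and its sides $\mathbb L_1$ and $\mathbb L_2$ need no separate study. We
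have not considered closing either unit, for which see \cite{WK26}.

\section*{Appendix A}

\begin{lemma}\label{lem:key}
Let $(p,q)\in\Fp$ satisfy $p<\psi(q)$, $\partial_pU\le0$ and $\partial_qU\le0$.
Then $p>c$, $q>C_S$ and $\Delta>0$.
\end{lemma}
\noindent\textbf{Proof:} Here $E_i>0$ and $E_j=D_j>0$. Differentiate
$U=xE_i+yE_j-K$ in the direction $(1/\alpha_i,\eps/\alpha_j)$. By \eqref{eq:E},
$E_j$ is constant in this direction and $E_i$ has derivative $-(1-\eps^2)$. So
\[
0\ \ge\ \frac{\partial_pU}{\alpha_i}+\frac{\eps\,\partial_qU}{\alpha_j}
\ =\ \frac{E_i}{\alpha_i}+\frac{\eps E_j}{\alpha_j}-(1-\eps^2)x ,
\]
which forces $x>0$. Since $A,B>0$, \eqref{eq:grad} now gives
$\alpha_jy>wx>0$ and $\beta x>wy>0$. Multiplying these gives
$\beta\alpha_j>w^2$. \eop

\bigskip\noindent\textbf{Proof of Theorem~\ref{thm:main}:} By compactness and
continuity, $U_\V$ has a maximizer $(p,q)$ on $\Fco$. Each term in
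\eqref{eq:main} is zero or the utility of a feasible policy, so by
\eqref{eq:nonneg} none exceeds $U^*_{co}$. It remains to show that $(p,q)$ is a
candidate. As $\theta$ is increasing, $p$ can be raised within $\Fco$ whenever
$p<\pmx$.

\medskip\noindent\emph{Case 1: $p\ge\psi(q)$.} By (c), $U_\V=(q-C_S)E_j-K$ with
$E_j>0$, so \eqref{eq:nonneg} gives $q>C_S$. Raising $p$ would preserve
$p\ge\psi(q)$ and increase $E_j$, and hence $U_\V$. Therefore $p=\pmx$. It
follows that $\psi(0)<\psi(q)\le\pmx$ and $q\in[0,u_{ls}]$. The only maximizer
on that segment is $q=q^{ls,*}$.

\medskip\noindent\emph{Case 2: $p<\psi(q)$ and $q=\theta(p)$.} By (c), $D_i>0$
near $(p,q)$, so $U_\V=g$ on the nearby part of the par curve. Thus $p$ is a
local maximizer of $g$ on an interval $I_k$ containing it, and $p=p^{k,*}$.

\medskip\noindent\emph{Case 3: $p<\psi(q)$ and $q<\theta(p)$.} Now $q$ can be
raised. If $q\ge\phi(p)$, doing so would leave the demands unchanged by (b), and
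would increase $U_\V$ because $D_j>0$. So $q<\phi(p)$. Hence $(p,q)\in\Fp$,
$U_\V=U$ at all nearby points of $\Fco$, and $\partial_qU\le0$.
\begin{itemize}
\item If $p=\pmx$, then $p>c$, and $\partial_qU\le0$ gives $q\ge h(\pmx)>C_S$.
So $l_{mx}<q<r_{mx}$. Thus $q$ can also be lowered, $\partial_qU=0$, and
$q=h(\pmx)=q^{mx}$.
\item If $p<\pmx$, then also $\partial_pU\le0$. By Lemma~\ref{lem:key} both
prices are positive and $\Delta>0$. So $(p,q)$ is interior to $\Fco$, it is
stationary for $U$, and it equals $(p^*_{co},q^*_{co})$. \eop
\end{itemize}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:poly}:} Recall that $U_\V=U$
on $\Fp$. (i) Lemma~\ref{lem:key} applies at $(p^*_{co},q^*_{co})$ and gives
$\Delta>0$. So $U$ is concave, and its stationary point is a global maximizer.

(ii) Suppose that a maximizer $(p,q)$ lies on none of the four lines. Then
$q<\theta(p)$, because a par point with $\pt^*<\pt_{mx}$ has $\delta(p)=s$ and
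so lies on $\mathbb L_3$. Each price can therefore be raised within $\Fp$, and
$\partial_pU\le0$, $\partial_qU\le0$. By Lemma~\ref{lem:key} both prices are
positive and $\Delta>0$. So $(p,q)$ is interior to $\Fp$ and equals
$(p^*_{co},q^*_{co})$, contrary to the hypothesis. \eop

\bigskip\noindent\textbf{Proof of Corollary~\ref{cor}:} (i) We have
$4\Delta=(8-6\eps^2)\alpha_i\alpha_j-\eps^2(\alpha_i^2+\alpha_j^2)$. A maximizer
with $p<\pmx$ and $q<\theta(p)$ falls under the last branch of Case~3, where
$\Delta>0$. (ii) A maximizer with $D_i=0$ falls under Case~1, where
\[
C_S<q\le\psi^{-1}(\pmx)=\frac{(1-\eps^2)d_j-\eps d_i}{\alpha_j}-C_j .
\]
This contradicts the hypothesis. \eop

\end{document}
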